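\documentclass[prx,onecolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\bm{1}}

\begin{document}

\title{The entanglement cost of parallel ground-state readout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many properties of a gapped ground state can be read out from a few copies when controlled evolution under its Hamiltonian is available. Wada and Yoshioka showed that, while copies are scarce, $P$ devices with one copy each can estimate $M$ observables about $P$ times faster than one device if they share about $M$ GHZ states. Here we ask how far this entanglement can be reduced. Suppose that each device holds $k\le M$ qubits of a shared state and that classical communication is free. We prove that the optimal worst-case elapsed Hamiltonian time for error $\eps$ and gap $\Delta$ is $\widetilde\Theta\big(M/(\Delta\eps\sqrt{P(M+Pk)})\big)$. This holds when $\eps\lesssim M^{-1/2}$, $P(k+1)\lesssim\sqrt M/\eps$, and the system has $n\gtrsim M+\log(P/\eps)$ qubits. In this regime unentangled devices gain only a factor $\sqrt P$. For large $P$ and $\eps\lesssim1/(P\sqrt M)$, the linear speedup needs $\Omega(M)$ shared qubits per device. The lower bound allows any shared state, adaptive protocols and consumption of the copies. Its proof continues the log-likelihood to complex parameters. It also bounds the minimax gain of a multiparameter sensor network by its entanglement entropy per parameter, a restriction that Fisher information does not detect. In contrast, optimal-time tomography of a $d$-dimensional ground state needs no entanglement when $P\le d$.
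\end{abstract}

\maketitle

\section{Introduction}

Ground states are expensive to prepare, and ordinary measurements destroy them. Access to the Hamiltonian offers an alternative: one copy of a gapped ground state can be measured accurately and then reused~\cite{Farhi,CK}. Wada and Yoshioka~\cite{WY} extended this to $P$ copies evolved in parallel. They estimate $M$ bounded observables to error $\eps$ in elapsed Hamiltonian time about $\sqrt M/(P\eps\Delta)$, where $\Delta$ is the gap. They prove this optimal for $\eps\lesssim M^{-1/2}$ and $P\lesssim\sqrt M/\eps$, in dimension at least $M$.

Their protocol uses a third resource. It runs on $P$ separate devices after they have shared $\tO(M)$ GHZ states, or $\tO(d^2)$ for tomography in dimension $d$, and they propose architectures that distribute these states in advance. They also observe that dividing the observables among independent devices gains only a factor $\sqrt P$. Their lower bound permits arbitrary joint operations, so it does not tell whether the GHZ states are needed. A better use of classical feedback, or of one small entangled state, might have replaced them.

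In this work we rule that out at high precision. Let $E$ be the sum of the entanglement entropies of the devices in the shared state, and put $g=1+E/M$. For sufficiently large systems and $\eps\lesssim1/(g\sqrt M)$, every successful protocol satisfies
\begin{equation}\label{eq:main}
\underbrace{\Big(1+\frac EM\Big)}_{\text{entanglement}}
\Big(\underbrace{P\eps^2}_{\text{copies}}+
\underbrace{\frac{P\eps^2\Delta^2T^2}{M}}_{\text{dynamics}}\Big)\gtrsim1,
\end{equation}
where $T$ is its elapsed Hamiltonian time. The devices may have arbitrary quantum memories and exchange any amount of classical information.

We match Eq.~\eqref{eq:main} with a catalytic protocol that uses at most $k$ GHZ qubits per device. The two bounds agree, up to poly-logarithmic factors, in the regime of Ref.~\cite{WY} with $P$ replaced by $P(k+1)$ in the scarcity condition. For large systems and $\eps\lesssim1/(P\sqrt M)$, they determine the whole curve between the $\sqrt P$ speedup and the linear one.

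The method also applies to sensor networks. The entanglement requirements known to us there come from Fisher information~\cite{Hyllus,Toth,EBG,BH,Little}. For $M$ parameters they force a Schmidt rank of order $M$, which amounts to about $\log_2M$ qubits~\cite{Little}. We show that estimating $M$ fields at the Heisenberg limit, in a single run of a large network, requires $\Omega(M)$ ebits per device.

Finally, we identify two settings in which the entanglement used in Ref.~\cite{WY} can be cut. Interaction reduces it for observable estimation when $P\gg1/\eps$, which shows that our trade-off needs some restriction on $Pk$. For tomography with $P\le d$, all of it can be removed.

\section{Main results}

\subsection{Setup: networked ground-state access}

Let $H$ be a black-box Hamiltonian with unique ground state $\ket{\psi_0}$ and known gap $\Delta$. The task is to estimate all $\mu_j=\braket{\psi_0|O_j|\psi_0}$ to additive error $\eps$, for given observables $O_1,\dots,O_M$ of norm at most one. Each of $P$ devices has one copy of $\ket{\psi_0}$ and controlled forward and backward evolution under $H$. A further party, the hub, has neither.

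The parties share an $H$-independent state $\ket\Omega$, which is pure without loss of generality because the hub may hold a purification. Afterwards they use only local operations and classical communication (LOCC). We call this a \emph{networked protocol}; see Methods~\ref{sec:model}. We write $k$ for an upper bound on the number of qubits in the share of each device, and set
\begin{equation}
E=\sum_{a=1}^PS(\Omega_a)\le Pk,\qquad g=1+E/M .
\end{equation}
Here $S(\Omega_a)$ is the entropy, in bits, of the share of device $a$.

\subsection{Entanglement--dynamics inequality}

The hard observables are single-qubit magnetizations.

\begin{thm}[Entanglement--dynamics inequality]\label{thm:lower}
There are universal constants $c,C_0>0$ with the following property. Let $M\ge12$, $0<\eps\le c/(g\sqrt M)$, and
\begin{equation}\label{eq:n}
n\ge\max\{M,\;4k+C_0\log_2(PM/\eps)\}.
\end{equation}
Suppose that a networked protocol estimates $\braket{Z_1},\dots,\braket{Z_M}$ to error $\eps$ with probability at least $2/3$, for every $n$-qubit Hamiltonian with a unique ground state, gap $\Delta$ and norm $\Delta$. Then
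\begin{equation}
gP\eps^2\Big(1+\frac{\Delta^2T^2}{M}\Big)\ge c .
\end{equation}
The protocol need not return the copies.
\end{thm}

The same argument applies when the devices hold no copies and instead sense $M$ unknown parameters.

\begin{thm}[Sensor networks]\label{thm:sensor}
Let $M\ge12$. Suppose that device $a$ has the Hamiltonian $H_{a,0}+\sum_{j=1}^M\theta_jG_{a,j}$, with $\|\sum_jG_{a,j}^2\|\le\Gamma^2$. Suppose that a networked protocol achieves $\|\hat\theta-\theta\|_2\le\eps\sqrt M$ with probability at least $2/3$, for every $\theta\in[-64\eps,64\eps]^M$. Then
\begin{equation}
\eps=\Omega\Big(\frac1{\Gamma T}\sqrt{\frac{M}{gP}}\Big).
\end{equation}
\end{thm}

For $G_{a,j}=Z_j$ this reads $\eps=\Omega(1/(T\sqrt{gP}))$. The gain in squared error over the standard quantum limit is therefore $O(1+E/M)$.

A Cram\'er--Rao argument cannot give this bound. Draw $b\in\{\pm1\}^M$ publicly, and encode a \emph{single} GHZ state locally as $(\ket b^{\otimes P}+\ket{-b}^{\otimes P})/\sqrt2$. It acquires the relative phase $2PT\,b\cdot\theta$. Its Fisher matrix is $4P^2T^2\,\EE[bb^{\mathsf T}]=4P^2T^2\one$, the same as that of $M$ GHZ states.

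\subsection{Optimal trade-off with catalytic return}

\begin{thm}[Catalytic readout with few GHZ states]\label{thm:upper}
Let $0\le k\le M$ and $\eps,\delta\in(0,1/2)$. There is a networked protocol, with at most $k$ GHZ qubits per device, that estimates any $M$ observables of norm at most one to error $\eps$ with probability at least $1-\delta$. It returns the joint state of the copies within trace distance $\delta$, and has
\begin{equation}\label{eq:upper}
T=\tO\Big[\frac1\Delta\Big(\frac{M}{\eps\sqrt{P(M+Pk)}}+1\Big)\Big].
\end{equation}
The hidden factor is poly-logarithmic in $M,P,1/\eps,1/\delta$ and independent of the dimension.
\end{thm}

Independence of the dimension matters here. For Pauli observables the bound of Ref.~\cite{WY} carries a factor $\sqrt{\log\dim H}$, which is at least $\sqrt M$ on our hard instances.

\begin{cor}[Copy--dynamics--entanglement trade-off]\label{cor:tight}
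There is a universal $c'>0$ such that the following holds. Let $M\ge12$, $0\le k\le M$, $\eps\le c'/\sqrt M$ and $P(k+1)\le c'\sqrt M/\eps$, and let $n$ satisfy Eq.~\eqref{eq:n}. Then the optimal worst-case elapsed Hamiltonian time on $n$ qubits, at success probability $2/3$, is
\begin{equation}\label{eq:tight}
T=\widetilde\Theta\Big(\frac{M}{\Delta\eps\sqrt{P(M+Pk)}}\Big).
\end{equation}
The lower bound has no logarithmic loss.
\end{cor}

\begin{proof}
Since $g\le1+Pk/M$, the hypotheses give $g\eps\sqrt M\le2c'$ and $gP\eps^2\le2c'^2$. For small $c'$, Theorem~\ref{thm:lower} yields $\Delta^2T^2\ge cM/(2gP\eps^2)$. The hypotheses also make the first term of Eq.~\eqref{eq:upper} dominant.
\end{proof}

Thus the first $M$ shared qubits in the network buy essentially nothing: the time remains $\widetilde\Theta(\sqrt{M/P}/(\eps\Delta))$. Beyond that point it falls as $k^{-1/2}$. When $\eps\le c'/(2P\sqrt M)$, the corollary covers every $k\le M$. Coming within a factor $F$ of the time $\sqrt M/(P\eps\Delta)$ then requires $k+M/P=\Omega(M/F^2)$.

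\subsection{Where entanglement can be saved}

\begin{thm}[Interactive readout and unentangled tomography]\label{thm:save}
\leavevmode
\begin{enumerate}
\item[(a)] The guarantees of Theorem~\ref{thm:upper} can be met in time $\tO[\Delta^{-1}(\sqrt M/(P\eps)+1)]$ using $\tO(M/(P\eps)+\sqrt M)$ Bell pairs between each device and the hub.
\item[(b)] For $P\le d$, a networked protocol with $k=0$ reconstructs a $d$-dimensional ground state to trace distance $\eta$ with probability at least $2/3$. It takes time $\tO(d/(P\eta\Delta))$ and leaves the copies unchanged.
\end{enumerate}
\end{thm}

For $1/\eps\ll P\le\sqrt M/\eps$, part (a) beats the expression in Eq.~\eqref{eq:tight} by a factor $\sqrt{P\eps}$, up to logarithms. Hence Corollary~\ref{cor:tight} cannot extend to $Pk\gg M/\eps$. For small $\eta$, part (b) matches the tomography lower bound of Ref.~\cite{WY}, which allows unlimited entanglement, up to logarithms.

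\section{Outlook}

The two tasks of Ref.~\cite{WY} behave differently on a network. Observable estimation on large systems at high precision needs the GHZ states, while tomography on at most $d$ devices does not.

Two questions remain open. Our trade-off is tight for $Pk\lesssim\sqrt M/\eps$, and the unrestricted time is reached once $Pk$ exceeds $M/\eps$ by logarithmic factors. We have not determined the optimum between these thresholds. Also, our hard Hamiltonians are nonlocal and act on at least $M$ qubits. We do not know whether the lower bound persists in dimension polynomial in $M$, $P$ and $1/\eps$.

\section{Methods}

\subsection{Networked access model}\label{sec:model}

We use the $P$-parallel model of Ref.~\cite{WY}, with its $H$-independent operations restricted to LOCC. As there, an upper bound on $\|H\|$ is known and block encodings of the observables are available. A protocol is a finite sequence of steps of two kinds.
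\begin{enumerate}
\item One party applies a local instrument with finitely many outcomes and broadcasts the outcome.
\item For a duration $t_\ell$, every device $a$ evolves under $C_a\otimes H$. Here $H$ acts on its system register, and $C_a$ is a Hermitian contraction on its ancillas.
\end{enumerate}
The instruments and the $C_a$ may depend on all earlier broadcasts. The cost is $T=\sum_\ell t_\ell$, and the output is a function of the transcript $\tau$. Teleportation through the hub shows that the model includes all protocols in which each device sends and receives at most $k$ qubits in total.

For lower bounds we may refine the instruments so that each outcome has one Kraus operator. Each transcript then corresponds to a product operator $\bigotimes_{a=0}^PK_{a,\tau}$, where $a=0$ denotes the hub.

\subsection{Key ideas behind the lower bound}

Draw a transcript at a parameter vector $x$, and follow its log-likelihood along a random line $x+z\xi$ with $\xi\in\{\pm1\}^M$. We continue the squared amplitude to complex $z$. The averaged logarithm is then subharmonic, vanishes at zero and is nonpositive on the real axis. Accurate estimation makes it at most $-\Omega(M)$ at real distances of order $\eps$, on average over $x$. By Carleman's formula it must reach $\Omega(Mr/\eps)$ on the circle of radius $r$.

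We then bound the same function by $O(E)+P\kappa r^2$, where $\kappa$ measures the sensitivity of one device. Removing the shared state costs the term $O(E)$, and the contributions of the devices then add. Taking $r$ of order $\eps$ would give a useful bound only for $E\lesssim M$. Taking $r$ of order $g\eps$ gives the full trade-off.

For ground states we also need $\kappa=O(\Delta^2T^2+M)$, whereas the generic estimate is of order $M\Delta^2T^2$. We hide the ground state behind random phases. Weakly entangled devices cannot tell whether their phases agree, so each behaves as if its copy were entangled with a private, inaccessible register. The parameter can then be moved onto that register.

\subsection{Relation to earlier work}

Fisher information is bounded by entanglement depth in Refs.~\cite{Hyllus,Toth} and by entanglement entropy in Ref.~\cite{BH}. Reference~\cite{EBG} determines the depth needed to sense one linear function optimally. Reference~\cite{Little} bounds the number of Heisenberg-limited parameters by the Schmidt rank, and finds that little entanglement suffices at the level of Fisher information. Theorem~\ref{thm:sensor} instead concerns the worst-case error of a complete adaptive protocol. Gaps between these two figures of merit, without entanglement constraints, appear in Refs.~\cite{Pi,GD}.

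Our reduction to private registers combines three known ideas: simulating a projector by copies~\cite{LMR,JLS}, the hardness of comparing random states with little entanglement~\cite{ALL,AS}, and purifying a random oracle~\cite{Zhandry}. Theorem~\ref{thm:upper} schedules the readout of Ref.~\cite{WY} over groups of devices and adds a spectral truncation. Truncation is used similarly in Ref.~\cite{CHJ}, and dimension-free bounds are known when a preparation unitary is available~\cite{Huggins}. Theorem~\ref{thm:save} uses the simulation of queries by communication~\cite{BCW}, the noisy power method~\cite{HP}, and bootstrapping~\cite{HKOT}.

\clearpage
\begin{center}\large\textbf{Supplementary Materials}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{thm}{0}\renewcommand{\thethm}{S\arabic{thm}}

\section{Notation and preliminaries}

We write $D$ for relative entropy. Except in the definition of $E$, entropies are in nats. The vector $\xi$ is uniform on $\{\pm1\}^M$, and $\mathcal B=[-64\eps,64\eps]^M$. Implied constants are universal and have not been optimized. We use three published facts.

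\emph{(F1) Bombieri's inequality}~\cite{BBEM}. If $f,h$ are homogeneous holomorphic polynomials in independent standard complex Gaussians, then $\EE|fh|^2\ge\EE|f|^2\,\EE|h|^2$.

\emph{(F2) Phase kickback}~\cite{CK,WY}. Let $Y_b$ be Hermitian contractions with a $b$-controlled block encoding, let $t\ge0$, and let $\zeta\in(0,1/2)$. A $b$-controlled circuit maps $\ket{\psi_0}\ket0$ to within $\zeta$ of $e^{it\braket{\psi_0|Y_b|\psi_0}}\ket{\psi_0}\ket0$. It makes $O(t+\log(1/\zeta))$ calls to the block encoding. Each call is accompanied by Hamiltonian time $O(\Delta^{-1}\log((t+2)/\zeta))$.

\emph{(F3) Uniform amplification}~\cite{GSLW}. Let $X$ be Hermitian, $m,\sigma\ge1$ and $\zeta\in(0,1/2)$. Then $O((1+m/\sigma)\log(m/\zeta))$ calls to a block encoding of $X/m$ give a block encoding of $f(X)$. The function $f:[-m,m]\to[-1,1]$ does not depend on $X$ and satisfies $|2\sigma f(x)-x|\le\zeta$ for $|x|\le\sigma$.

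\section{Lower bounds for networked protocols}

\subsection{An information bound for product families}

A \emph{product family} consists of operators $K_{a,\tau}(\theta)$ defined on the shares of the parties $a=0,\dots,P$. The index $\tau$ ranges over a finite set, and $K_{0,\tau}$ does not depend on $\theta$. Put $F_{a,\tau}=K_{a,\tau}^\dagger K_{a,\tau}$. The family has \emph{growth rate $\kappa$ up to radius $r$} if the following hold for every $x\in\mathcal B$.
\begin{enumerate}
\item[(i)] Each map $z\mapsto K_{a,\tau}(x+z\xi)$ is holomorphic near the disc $|z|\le r$. For real $z$ in this disc, $\sum_\tau\bigotimes_aF_{a,\tau}(x+z\xi)=\one$.
\item[(ii)] For each device $a$ and $|z|\le r$,
\begin{equation}\label{eq:growth}
\EE_\xi\sum_\tau F_{a,\tau}(x+z\xi)\otimes\bigotimes_{b\ne a}F_{b,\tau}(x)\preceq e^{\kappa|z|^2}\one .
\end{equation}
\end{enumerate}
In condition (ii), only one device sees the complex parameter.

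\begin{lem}[Information bound]\label{lem:info}
Let $M\ge12$, $c_0=2\times10^5$ and $r=c_0g\eps$. Consider a product family with growth rate $\kappa$ up to radius $r$. Draw $\tau$ with probability $\bra\Omega\bigotimes_aF_{a,\tau}(x)\ket\Omega$. Suppose that an estimator satisfies $\|\hat\theta(\tau)-x\|_2\le\eps\sqrt M$ with probability at least $3/5$, for every $x\in\mathcal B$. Then $gP\kappa\eps^2\ge M/(600c_0)$.
\end{lem}

\begin{proof}
\emph{Step 1: truncating the shared state.}
Let $\sigma_a$ be the marginals of $\Omega$, and put $\Sigma=\sum_{a=0}^PS(\sigma_a)$. By purity and subadditivity, the entropy of the hub is at most the sum of the others. Hence $\Sigma\le2E$.

On the tensor product of the supports of the $\sigma_a$, the operator $X=-\sum_a\ln\sigma_a$ is nonnegative. Its mean in $\Omega$ is $\Sigma$. Let $\Omega'$ be the normalized projection of $\Omega$ onto $X\le100\Sigma$. By Markov's inequality it is within trace distance $1/10$ of $\Omega$. Moreover,
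\begin{equation}\label{eq:trunc}
\Omega'\preceq e^{100\Sigma}\bigotimes_a\sigma_a,\qquad
\sum_aD(\Omega'\,\|\,\sigma_a\otimes\Omega'_{\bar a})\le2\Sigma ,
\end{equation}
where $\bar a$ denotes all parties except $a$. The first inequality follows from the definition of $\Omega'$. In the second, the $a$th term is $-\tr\Omega'_a\ln\sigma_a+S(\Omega'_a)\le-2\tr\Omega'_a\ln\sigma_a$, and $\tr\Omega'X\le\Sigma$.

Define $p_\theta(\tau)=\|\bigotimes_aK_{a,\tau}(\theta)\ket{\Omega'}\|^2$, also for complex $\theta$. Under $p_x$ the estimator succeeds with probability at least $1/2$. For fixed $x\in\mathcal B$ put
\begin{equation}
U(z)=\EE_\xi\,\EE_{\tau\sim p_x}\ln\frac{p_{x+z\xi}(\tau)}{p_x(\tau)} .
\end{equation}

\emph{Step 2: an upper bound on the disc.}
Let $e_{a,\tau}(\theta)=\tr\sigma_aF_{a,\tau}(\theta)$. By Eq.~\eqref{eq:trunc}, $p_\theta(\tau)\le e^{100\Sigma}\prod_ae_{a,\tau}(\theta)$. In particular $e_{a,\tau}(x)>0$ whenever $p_x(\tau)>0$, and
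\begin{equation}
U(z)\le100\Sigma+\EE_{\tau\sim p_x}\ln\frac{\prod_ae_{a,\tau}(x)}{p_x(\tau)}
+\sum_{a=1}^P\EE_\xi\EE_{\tau\sim p_x}\ln\frac{e_{a,\tau}(x+z\xi)}{e_{a,\tau}(x)} .
\end{equation}
The middle term is nonpositive, because $\prod_ae_{a,\tau}(x)$ is a probability distribution on $\tau$.

Let $q_a$ be the law of $\tau$ at parameter $x$ when the shared state is $\sigma_a\otimes\Omega'_{\bar a}$. Thus
\[
q_a(\tau)=e_{a,\tau}(x)\,\tr\Big[\Omega'_{\bar a}\bigotimes_{b\ne a}F_{b,\tau}(x)\Big].
\]
By Eq.~\eqref{eq:growth}, the ratio $h=e_{a,\tau}(x+z\xi)/e_{a,\tau}(x)$ satisfies $\EE_\xi\EE_{q_a}h\le e^{\kappa|z|^2}$. Jensen's inequality gives
\[
\EE_\xi\EE_{p_x}\ln h\le D(p_x\|q_a)+\ln\EE_\xi\EE_{q_a}h .
\]
Data processing and Eq.~\eqref{eq:trunc} give $\sum_aD(p_x\|q_a)\le2\Sigma$. Therefore
\begin{equation}\label{eq:disc}
U(z)\le B:=204E+P\kappa r^2\qquad(|z|\le r).
\end{equation}

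\emph{Step 3: passing to the real axis.}
The function $U$ is subharmonic, since up to a constant it is a positive combination of logarithms of norms of holomorphic vectors. It is even, is smooth near $0$, and vanishes at $0$. Hence $U(z)=o(|z|)$. For real $s$,
\[
-U(s)=\mathcal D_x(s):=\EE_\xi D(p_x\|p_{x+s\xi})\ge0 .
\]
For $0<y<r$, the Poisson inequality on the upper half-disc reads
\begin{equation}
U(iy)\le\frac y\pi\int_{-r}^rU(s)\Big[\frac1{s^2+y^2}-\frac{r^2}{r^4+s^2y^2}\Big]ds+\frac{4B}{\pi}\arctan\frac yr .
\end{equation}
The kernel is nonnegative. Divide by $y$ and let $y\downarrow0$. Fatou's lemma and evenness give Carleman's inequality in the form
\begin{equation}\label{eq:carleman}
\int_0^r\mathcal D_x(s)\Big(\frac1{s^2}-\frac1{r^2}\Big)ds\le\frac{2B}{r}.
\end{equation}

\emph{Step 4: estimation forces a large divergence.}
Let $x$ be uniform on $\mathcal B$ and fix $s\in[4\eps,8\eps]$. Let $\mathcal G_x$ be the event $\|\hat\theta-x\|_2\le\eps\sqrt M$.

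For a fixed vector $w$, the inequality $\|w+s\xi\|_2\le\eps\sqrt M$ requires $\xi$ to agree with the sign pattern of $w$ in at most $M/16$ places. By Hoeffding's inequality this has probability at most $e^{-2(7/16)^2M}$. Substitute $x'=x+s\xi$, which ranges inside $[-72\eps,72\eps]^M$, and apply this with $w=\hat\theta-x'$. We obtain
\begin{equation}
\EE_{x,\xi}\,p_{x+s\xi}(\mathcal G_x)\le(9/8)^Me^{-2(7/16)^2M}\le e^{-M/4}.
\end{equation}
Since $p_x(\mathcal G_x)\ge1/2$, data processing gives $D(p_x\|p_{x+s\xi})\ge-\frac12\ln p_{x+s\xi}(\mathcal G_x)-\ln2$. By Jensen's inequality, $\EE_x\mathcal D_x(s)\ge M/8-\ln2\ge M/16$.

Average Eq.~\eqref{eq:carleman} over $x$ and keep only $s\in[4\eps,8\eps]$. As $r\ge16\eps$, the weight integrates to at least $7/(64\eps)$ on this interval. Hence
\[
M\le300\,\eps\,\Big(\frac{204E}{r}+P\kappa r\Big)\le\frac M2+300\,c_0\,gP\kappa\eps^2 ,
\]
where we used $E\le gM$.
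\end{proof}

\subsection{Sensor networks}\label{sec:sensor}

We use the following setup to verify Eq.~\eqref{eq:growth}. Fix $x$, $z$, a device $a$, and an arbitrary unit vector of the shared registers. Store the transcript in a register, so that the protocol alternates between isometries and evolution segments. Let $\Psi_\xi(t)$ be its vector after elapsed time $t$, when device $a$ has parameter $x+z\xi$ and all other devices have parameter $x$. We must bound $\EE_\xi\|\Psi_\xi(T)\|^2$. We may assume $T>0$, by adding an arbitrarily short idle segment.

Regard $\xi\mapsto\Psi_\xi$ as one vector $\Psi$ with an additional tensor factor $L^2(\{\pm1\}^M)$. Then $\|\Psi\|^2=\EE_\xi\|\Psi_\xi\|^2$. This factor has the orthonormal basis $\ket J=\prod_{j\in J}\xi_j$, for $J\subseteq[M]$. Let $\ell_j$ remove $j$ from $J$, giving zero if $j\notin J$. Put $N_j=\ell_j^\dagger\ell_j$ and $N=\sum_jN_j$. Multiplication by $\xi_j$ is $\ell_j+\ell_j^\dagger$.

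We use the decreasing weight $e^{\beta N}$, with $\beta=2-t/T$. For a vector $v$ we write $\nu=\|N^{1/2}v\|/\|v\|$. We denote the control operator of device $a$, including its dependence on the transcript, by $C$.

\begin{proof}[Proof of Theorem~\ref{thm:sensor}]
Let $v=e^{\beta N}\Psi$. Initially $\|v\|=1$. The isometries and the real-parameter Hamiltonians do not depend on $\xi$, so they preserve $\|v\|$. The remaining generator acts on $v$ as
\[
z\sum_j(e^{-\beta}\ell_j+e^\beta\ell_j^\dagger)\,CG_{a,j}.
\]
By Cauchy--Schwarz, $|\sum_j\braket{v|\ell_jCG_{a,j}|v}|\le\Gamma\|v\|\,\|N^{1/2}v\|$. Therefore
\[
\frac{d}{dt}\ln\|v\|^2\le-\frac{2\nu^2}{T}+2(1+e^2)|z|\Gamma\nu\le36|z|^2\Gamma^2T .
\]
Since $\|\Psi\|\le\|v\|$, the growth rate is at most $36\Gamma^2T^2$ at every radius. Condition (i) is immediate, and Lemma~\ref{lem:info} completes the proof.
\end{proof}

\subsection{Hard Hamiltonian family and reduction to private registers}

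For $u\in\{\pm1\}^n$ and real phases $\phi=(\phi_u)$, define
\begin{equation}
\pi_\theta(u)=2^{-n}\prod_{j=1}^M(1+\theta_ju_j),\qquad
\ket{\psi_{\theta,\phi}}=\sum_u\sqrt{\pi_\theta(u)}\,e^{i\phi_u}\ket u,\qquad
H_{\theta,\phi}=-\Delta\ket{\psi_{\theta,\phi}}\!\bra{\psi_{\theta,\phi}} .
\end{equation}
The unique ground state is $\ket{\psi_{\theta,\phi}}$, the gap and norm equal $\Delta$, and $\braket{Z_j}=\theta_j$.

In the \emph{private-register model}, each device has an extra register $R$ on which its own operations cannot act. Its copy and Hamiltonian are replaced by
\begin{equation}
\ket{\Phi_\theta}=\sum_u\sqrt{\pi_\theta(u)}\,\ket u\ket u_R,\qquad
-\Delta\Pi_\theta:=-\Delta\ket{\Phi_\theta}\!\bra{\Phi_\theta}.
\end{equation}

\begin{lem}[Private registers]\label{lem:private}
Let $\lambda=\max_u\pi_\theta(u)$ and let $m\ge1$ be an integer. Run a networked protocol on $H_{\theta,\phi}$, with the $\phi_u$ independent and uniform. The total variation distance between its transcript and the transcript in the private-register model is at most
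\begin{equation}\label{eq:tv}
\frac{2P\Delta T}{\sqrt m}+P4^k\big(e^{\lambda P^2(m+1)^2/2}-1\big)+P\Delta T\sqrt\lambda .
\end{equation}
\end{lem}

\begin{proof}
The first two steps give the devices independent phases. The third purifies those phases.

\emph{Step 1: replacing dynamics by copies.}
Give each device $m$ extra copies of its state $\psi$. Replace $\ket\psi\!\bra\psi$ by $m^{-1}\sum_{i=1}^m\mathrm{SWAP}_i$, where $\mathrm{SWAP}_i$ exchanges the system register with the $i$th extra copy.

On a unit vector $v\otimes\psi^{\otimes m}$ the two operators differ by at most $m^{-1/2}$. Indeed, they agree on the component of $v$ whose system register is in $\psi$. On the orthogonal component, the $m$ swaps give mutually orthogonal vectors. The original evolution leaves the extra copies untouched. By Duhamel's formula, the final vector therefore changes by at most $P\Delta T/\sqrt m$. We pay this error once for common phases and once for independent phases.

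\emph{Step 2: making the phases independent.}
The modified protocol is an LOCC measurement on $\Omega$ and on $m+1$ copies per device. Write
\[
\psi_{\theta,\phi}^{\otimes w}=\sum_{\bm c}\sqrt{q(\bm c)}\,e^{i\bm c\cdot\phi}\ket{\bm c},
\]
where $\bm c$ runs over occupation vectors and $q$ is the multinomial law. The phase average of this state is $\Lambda_w=\sum_{\bm c}q(\bm c)\ket{\bm c}\!\bra{\bm c}$. Replacing each $e^{i\phi_u}$ by a standard complex Gaussian gives instead
\[
\Lambda'_w=\sum_{\bm c}q(\bm c)\prod_uc_u!\,\ket{\bm c}\!\bra{\bm c}\succeq\Lambda_w .
\]
Drawing the $w$ samples one at a time shows that $\tr\Lambda'_w\le\prod_{i<w}(1+i\lambda)\le e^{\lambda w^2/2}$.

Let $F,F'$ be positive operators on $w_1$ and $w_2$ copies, and put $w=w_1+w_2$. Applying (F1) to their rank-one components gives
\[
\tr(F\otimes F')\Lambda'_w\ge\tr F\Lambda'_{w_1}\,\tr F'\Lambda'_{w_2}
\ge\tr(F\otimes F')(\Lambda_{w_1}\otimes\Lambda_{w_2}).
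\]
Consider a measurement with product effects. Its outcome laws on $\Lambda_w$ and on $\Lambda_{w_1}\otimes\Lambda_{w_2}$ are both dominated by one measure of mass $\tr\Lambda'_w$. Their distance is therefore at most $e^{\lambda w^2/2}-1$.

Now give fresh phases to the devices $a=1,\dots,P$ in turn. Expand the share of device $a$ in Pauli operators:
\[
\Omega=\sum_\varsigma2^{-k}\varsigma\otimes\tr_a(\varsigma\Omega).
\]
Both factors in each term are Hermitian with trace norm at most one. So $\Omega$ is a real combination of product states across $a|\bar a$, with total absolute weight at most $4^k$.

For each such product state, trace out that state and the averaged copies of the devices before $a$. What remains is a measurement with product effects, between the copies of device $a$ and those of the later devices. The preceding bound applies with $w\le P(m+1)$. Summing over $a$ gives the second term of Eq.~\eqref{eq:tv}.

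\emph{Step 3: purifying the phases.}
For each device, purify its phases by the constant function in $L^2$ of the phase torus. Identify $\ket u_R$ with the function $e^{i\phi_u}$. The supplied copy becomes exactly $\ket{\Phi_\theta}$. The ground-state projector becomes $VV^\dagger$, where $V=\sum_u\sqrt{\pi_\theta(u)}\ket u\otimes e^{i\phi_u}$ is an isometry. For $v=\sum_{u,u'}\ket u\ket{u'}_Rv_{uu'}$,
\[
V^\dagger v=\sum_u\sqrt{\pi_\theta(u)}\,v_{uu}
+\sum_{u\ne u'}\sqrt{\pi_\theta(u)}\,e^{i(\phi_{u'}-\phi_u)}v_{uu'} .
\]
The image of the first sum under $V$ is $\Pi_\theta v$. The characters in the second sum are orthonormal, so its norm is at most $\sqrt\lambda\,\|v\|$. The private-register evolution stays among vectors of this form. Duhamel's formula gives the last term of Eq.~\eqref{eq:tv}.
\end{proof}

\subsection{Growth rate and proof of the entanglement--dynamics inequality}

We extend $\Phi_\theta$ and the matrix entries of $\Pi_\theta$ holomorphically to $\|\theta\|_\infty<1$, using the principal square roots of $1\pm\theta_j$. A protocol in the private-register model then defines a product family.

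\begin{lem}[Growth rate]\label{lem:growth}
If $M\ge12$ and $64\eps\le1/4$, this family has growth rate $O(\Delta^2T^2+M)$ up to radius $M^{-1/2}$.
\end{lem}

\begin{proof}
Condition (i) holds because $1/4+M^{-1/2}<1$. For (ii) we use the notation of Sec.~\ref{sec:sensor}. Throughout, $M|z|^2\le1$.

\emph{Step 1: a change of variables on $R$.}
On the register $R$ of device $a$, define the diagonal operators $\chi_j=u_j/(1+x_ju_j)$. Under $\pi_x$ they are independent, have mean zero, and satisfy $\chi_j^2\le2$. Put $L=\prod_j(1+z\xi_j\chi_j)$ and $\Pi=\Pi_x$. Then
\[
\Phi_{x+z\xi}=L^{1/2}\Phi_x,\qquad\Pi_{x+z\xi}=L^{1/2}\,\Pi\,L^{1/2}.
\]
Since $\ell_j^\dagger N_j=0$, we have the factorization $L=L_+L_-$, where
\begin{equation}
L_+=\prod_j(1+z\chi_j\ell_j^\dagger),\qquad
L_-=\prod_j(1+z\chi_j\ell_j-z^2\chi_j^2N_j).
\end{equation}
Both factors are invertible.

Set $v=e^{\beta N}L_-L^{-1/2}\Psi$. This transformation acts only on $R$ and $L^2(\{\pm1\}^M)$. It therefore commutes with the isometries of the protocol and with the evolution of the other devices. Initially $\|v\|=1$, because $L_-$ and $e^{\beta N}$ fix $\ket\emptyset$. The operator $\Pi_{x+z\xi}$ is transformed into $Y_1\Pi Y_2^\dagger$, where
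\[
Y_1=e^{\beta N}L_-e^{-\beta N},\qquad Y_2=(e^{\beta N}L_+e^{-\beta N})^\dagger .
\]
Both operators have the form
\[
Y=\prod_j(1+\alpha\chi_j\ell_j+\alpha'\chi_j^2N_j),\qquad|\alpha|\le e^2|z|,\quad|\alpha'|\le|z|^2 .
\]

\emph{Step 2: two estimates.}
We claim that $W=(Y-\one)\Pi$ satisfies, for every vector $v$,
\begin{equation}\label{eq:W}
\|Wv\|\le O(|z|)\,\|N^{1/2}v\|,\qquad
\|W^\dagger v\|\le O(|z|)\,\|(N+1)^{1/2}v\| .
\end{equation}
Expand $W\ket{\Phi_x}\ket J=\sum_{I\subseteq J}w_{J,I}$, where
\[
w_{J,I}=\alpha^{|I|}\prod_{j\in I}\chi_j
\Big[\prod_{j\in J\setminus I}(1+\alpha'\chi_j^2)-\delta_{I,\emptyset}\Big]
\ket{\Phi_x}\ket{J\setminus I}.
\]
These vectors are mutually orthogonal. This is clear when $J\setminus I\ne J'\setminus I'$. Otherwise two distinct pairs have $I\ne I'$. An index $j$ in their symmetric difference then contributes the factor $\EE_{\pi_x}\chi_j=0$ to the inner product.

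Write $m=|J|$ and $c_1=2e^4$. Since $m|z|^2\le1$,
\[
\|w_{J,\emptyset}\|^2=O(m^2|z|^4),\qquad
\|w_{J,I}\|^2\le e^4(c_1|z|^2)^{|I|}\quad(I\ne\emptyset).
\]
It follows that
\begin{align*}
\sum_I\|w_{J,I}\|^2&\le O(m^2|z|^4)+e^4\big[(1+c_1|z|^2)^m-1\big]=O(m|z|^2),\\
\sum_I\frac{\|w_{J,I}\|^2}{m-|I|+1}&\le O(m|z|^4)+e^4\sum_{i\ge1}\binom m{i-1}(c_1|z|^2)^i=O(|z|^2).
\end{align*}
The second line uses $\binom mi/(m-i+1)\le\binom m{i-1}$. By orthogonality, the first line proves the first claim. The second line shows that $\|(N+1)^{-1/2}W\|=O(|z|)$, and taking adjoints proves the second claim.

\emph{Step 3: growth in time.}
We have $Y_1\Pi Y_2^\dagger=\Pi+W_1+W_2^\dagger+W_1W_2^\dagger$. The control $C$ commutes with all these operators. The term $C\Pi$ is Hermitian and does not change $\|v\|$. By Eq.~\eqref{eq:W}, the next two terms contribute $O(\Delta|z|\nu)$ to the derivative of $\ln\|v\|^2$. The last contributes $O(\Delta|z|^2(1+\nu^2))$. Since $|z|\nu\le|z|\sqrt M\le1$,
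\[
\frac d{dt}\ln\|v\|^2\le-\frac{2\nu^2}{T}+O(\Delta|z|\nu+\Delta|z|^2)
\le O\big(|z|^2(\Delta^2T+\Delta)\big).
\]
Hence $\ln\|v(T)\|^2\le O(|z|^2(\Delta^2T^2+1))$.

\emph{Step 4: undoing the change of variables.}
At time $T$ we have $\Psi=L^{1/2}L_-^{-1}e^{-N}v$. For each value of $u$, this operator is a tensor product of $M$ matrices of the form
\[
\begin{pmatrix}1&O(|z|)\\O(|z|)&e^{-1}\end{pmatrix}+O(|z|^2).
\]
The first-order terms are off-diagonal, and the singular values $1$ and $e^{-1}$ are separated. Each matrix therefore has norm $1+O(|z|^2)$. The tensor product has norm at most $e^{O(M|z|^2)}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $c\le1/c_0$. Then $r=c_0g\eps\le M^{-1/2}$ and $64\eps\le1/4$. We may assume $\Delta T\le\sqrt M/\eps$, since otherwise the conclusion is immediate.

For $\theta\in\mathcal B$ we have $\lambda\le2^{-n}(5/4)^M\le2^{-n/2}$. Equation~\eqref{eq:n} thus gives $4^k\lambda\le(\eps/(PM))^{C_0/2}$. Choose $m=\lceil(100P\sqrt M/\eps)^2\rceil$. For a sufficiently large universal $C_0$, Eq.~\eqref{eq:tv} is at most $1/15$.

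The protocol therefore succeeds with probability at least $3/5$ in the private-register model, for every $\theta\in\mathcal B$. Lemmas~\ref{lem:info} and~\ref{lem:growth} give $gP\eps^2(\Delta^2T^2+M)=\Omega(M)$. Decreasing $c$ if necessary completes the proof.
\end{proof}

\section{Networked readout protocols}

\subsection{Catalytic readout with few GHZ states}

A \emph{shot at frequency $\vartheta$} on a set of observables produces independent signs, one for each observable. Their means are $\cos(\vartheta\mu_j)$ or, at our choice, $\sin(\vartheta\mu_j)$.

\begin{lem}[Dimension-free shot]\label{lem:shot}
Suppose that $h$ devices share $m$ GHZ states. They can perform a shot on $m$ observables and return their copies, with error $\zeta$ in norm, in time $\tO[\Delta^{-1}(\vartheta\sqrt m/h+1)]$. The hidden factor is poly-logarithmic in $m,h,\vartheta,1/\zeta$. For $h=1$ no shared state is needed.
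\end{lem}

\begin{proof}
Write the GHZ states as $2^{-m/2}\sum_b\ket b^{\otimes h}$, with $b\in\{\pm1\}^m$, and let $X_b=\sum_jb_jO_j$. Only words in which every index occurs an even number of times survive in $\EE_bX_b^{2q}$. Hence $\EE_b\braket{\psi_0|X_b^{2q}|\psi_0}\le(2qm)^q$.

Take $\sigma=2\sqrt{qm}$ and $Y_b=f(X_b)$, with $f$ from (F3) at accuracy $\zeta'$. On $[-m,m]$ we have $|2\sigma f(x)-x|\le\zeta'+3x^{2q}/\sigma^{2q-1}$. Thus
\begin{equation}\label{eq:clip}
\EE_b\big|2\sigma\braket{\psi_0|Y_b|\psi_0}-b\cdot\mu\big|\le\zeta'+3\sigma2^{-q}.
\end{equation}
Each device applies (F2) with $t=\sigma\vartheta/h$ and accuracy $\zeta'$. Up to error $h\zeta'$, branch $b$ acquires the phase $\sigma\vartheta\braket{\psi_0|Y_b|\psi_0}$.

The ideal phase is $\vartheta\,b\cdot\mu/2$. By Eq.~\eqref{eq:clip} and $|e^{i\alpha}-1|^2\le2|\alpha|$, replacing the actual phase by the ideal one changes the vector by at most $[\vartheta(\zeta'+3\sigma2^{-q})]^{1/2}$. Logarithmic $q$ and polynomially small $\zeta'$ make the total error at most $\zeta$.

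In the ideal state, the $j$th GHZ state has relative phase $\vartheta\mu_j$. Local parity measurements then give the required signs, as in Ref.~\cite{WY}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use multistage phase estimation~\cite{KLY} with an integer repetition factor $\rho\ge1$. Take the frequencies $\vartheta=1,2,4,\dots$, stopping at the first that is at least $1/(\eps\sqrt\rho)$. Perform $O(\rho\log(M/(\eps\delta)))$ shots of each type at each frequency.

By Hoeffding's inequality, with probability at least $1-\delta/2$, ideal shots determine every $\vartheta\mu_j$ modulo $2\pi$ to within $1/(4\sqrt\rho)$. Resolving the periods in order of increasing frequency gives error at most $\eps$. We make the errors of the shots sum to at most $\delta/2$, which gives both the success and the return guarantees.

For $\rho=1$, let $K$ be the number of shots per observable. It is poly-logarithmic, and the shots are nonadaptive. It remains to schedule them.

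Suppose first that $Pk\ge2KM$. Split the observables into at most $2M/k$ batches of size at most $k$. Assign each shot of each batch to its own group of $h=\lfloor Pk/(2KM)\rfloor$ devices. Each device holds at most $k$ GHZ qubits, and
\[
\Delta T=\tO\Big(\frac{\sqrt k}{h\eps}+1\Big)=\tO\Big(\frac{M}{P\sqrt k\,\eps}+1\Big).
\]

If $Pk<2KM$, it suffices to achieve $\Delta T=\tO(\sqrt{M/P}/\eps+1)$, and we use no entanglement. For $P\le M$, give each device at most $\lceil M/P\rceil$ observables and take $h=\rho=1$. For $P>M$, give each observable $\rho=\lfloor P/M\rfloor$ devices and divide its shots at each frequency evenly among them, with $h=m=1$. Lemma~\ref{lem:shot} gives the required time in both cases.
\end{proof}

\subsection{Interactive readout}

\begin{proof}[Proof of Theorem~\ref{thm:save}(a)]
Run the shots of Lemma~\ref{lem:shot} one after another, with $m=M$, $h=P$ and $\rho=1$. In place of the GHZ states, keep a single register $2^{-M/2}\sum_b\ket b$ at the hub, and let all devices use it as their control. Their circuits are diagonal in $b$, so the phases add as before.

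The standard block encoding of $X_b/M$ uses a uniform superposition over $j$. It depends on $b$ only through the gate $\ket b\ket j\mapsto b_j\ket b\ket j$. A device applies this gate, or its controlled version, by teleporting $O(\log M)$ qubits to the hub and back. This takes no Hamiltonian time.

By (F3), each call to $Y_b$ needs $\tO(\sqrt M)$ such gates. By (F2), each device makes $\tO(\sqrt M/(P\eps)+1)$ calls in total. Multiplying these counts gives the claim.
\end{proof}

\subsection{Ground-state tomography without entanglement}

\begin{proof}[Proof of Theorem~\ref{thm:save}(b)]
One device estimates the ground energy to within $\Delta/4$ by phase estimation on its copy, which leaves that copy unchanged. All devices then set their copies aside. By phase estimation, each can apply the controlled reflection $R_0=2\ket{\psi_0}\!\bra{\psi_0}-\one$ to inverse-polynomial accuracy in time $\tO(1/\Delta)$. We choose the accuracies so that these steps add at most $1/10$ to the failure probability.

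In one round, the devices estimate $V\ket\varphi$ for a publicly known unit vector $\varphi$ and a unitary $V$. Between them they prepare $Q$ copies of $(\ket\perp+V\ket\varphi)/\sqrt2$, where $\ket\perp$ is an extra basis state. They measure each copy in a random basis.

The classical-shadow estimator is unbiased and has variance at most $3\tr O^2$ for an observable $O$~\cite{HKP}. It therefore estimates $V\ket\varphi$ with an error $w$ satisfying $\EE|\braket{y|w}|^2=O(1/Q)$ for each fixed unit vector $y$. Fix a small constant $\zeta\le1/20$ and take $Q=O(d\log(d/\eta))$. By Markov's inequality, with probability at least $9/10$, all $O(\log(d/\eta))$ rounds below have
\[
\|w\|\le\zeta,\qquad|\braket{\psi_0|w}|\le\zeta/\sqrt d .
\]

Let $\cos\alpha=|\braket{\psi_0|\varphi}|$. Start from a random $\varphi$, for which $\cos\alpha\ge1/(10\sqrt d)$ with probability at least $0.99$. Take $V=R_0$, and replace $\varphi$ by the normalized estimate of $(V\varphi+\varphi)/2=\braket{\psi_0|\varphi}\psi_0$. The new angle satisfies
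\[
\tan\alpha'\le\frac{2\zeta}{\cos\alpha}\le\frac{1+\tan\alpha}{10}.
\]
The lower bound on $\cos\alpha$ is preserved, and $\alpha\le1/4$ after $O(\log d)$ rounds.

Now suppose that $\alpha\le\alpha_0\le1/4$. Write $\psi_0=\cos\alpha\,\varphi+\sin\alpha\,\varphi^\perp$, up to a phase. Take $m=\lfloor1/(2\alpha_0)\rfloor$ and $V=[R_0(2\ket\varphi\!\bra\varphi-\one)]^m$. Then
\[
V\varphi=\cos(2m\alpha)\,\varphi+\sin(2m\alpha)\,\varphi^\perp,\qquad2m\alpha\le1 .
\]
On this range, the vector $2m\alpha\varphi^\perp$ is a Lipschitz function of $\sin(2m\alpha)\varphi^\perp$. One round thus determines $\alpha\varphi^\perp$, and hence $\psi_0$, to within $O(\zeta\alpha_0)$. For small $\zeta$ this halves $\alpha_0$.

Repeat until $\alpha_0\le\eta$. Each round takes time $\tO(\lceil Q/P\rceil/(\eta\Delta))$. For $P\le d$, the total is $\tO(d/(P\eta\Delta))$.
\end{proof}

\end{document}
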